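# Exact Spillover Tests without Focal Sampling in Randomized Saturation Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized saturation design, the number of untreated units in a cluster varies with its saturation. Liu, Shaikh and Zhong (2026) obtain finite-sample tests of partially sharp and bounded spillover nulls by retaining a random set of focal units. We show that this sampling can be avoided and that it costs power. We first give a closed-form $p$-value based on a bounded summary of all untreated outcomes in each cluster. It is valid in finite samples under both nulls, and under a weaker cluster-level null that allows arbitrary interference within clusters. For every focal test that compares means of bounded scores, we construct a valid randomized test that is at least as powerful in every finite population with nonnegative cluster-level score effects. We next consider independently sampled clusters of equal size. Under bounded-density and smoothness conditions, we find and attain the local power envelope of valid tests based on untreated outcomes. Focal tests miss any nontrivial envelope when the two saturations leave different numbers of units untreated. In some designs they also have only trivial power against violations of the bounded null that our tests detect consistently. Finally, with nondegenerate summaries, our $p$-value is asymptotically valid for average effects.

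## 1 Introduction

A randomized saturation design assigns each cluster a treated share and then draws the treated units at random within the cluster (Hudgens and Halloran, 2008; Baird et al., 2018). Comparing untreated units at two saturation levels reveals spillover effects.

Exact inference for this comparison faces an obstacle. A cluster reveals more untreated outcomes at a low saturation than at a high one, so cluster means cannot be permuted across labels even when spillovers are absent. Liu, Shaikh and Zhong (2026), henceforth LSZ, draw from each cluster a number of untreated *focal units* that does not depend on its label. Their Theorem 3.1 shows that permuting the labels is then valid in finite samples, both for the null of no individual spillover and for an upper bound on individual spillovers. The other outcomes are discarded, and the answer depends on the draw. When two-thirds saturation is compared with pure control, at least two thirds of the pure-control outcomes go unused.

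This paper keeps finite-sample validity and uses every untreated outcome. We average a bounded focal score over all possible focal sets. We then compare each cluster at one level with each cluster at the other, weighting the comparison by a function of the remaining clusters. The weighted comparisons have nonpositive total expectation under the null, and suitable weights turn their sum into a test.

We contribute to the literature in three ways. First, we obtain an explicit test with no focal sampling (Theorem 3.1). Conditional tests under interference restrict attention to units with imputable outcomes (Aronow, 2012; Athey et al., 2018; Basse et al., 2019), and they extend to inequality nulls by the argument of Caughey et al. (2023); see Huang et al. (2025) and LSZ. Zhong (2024) avoids a fixed focal set but doubles the $p$-value. Our test needs no doubling. It also does not need the homogeneous interference assumed by LSZ, and its null restricts only one expectation per cluster.

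Our construction builds on the leave-one-out certificates of Zhu and Duchi (2026) and the leave-one-out bets of Orabona (2026), which test one sample against a known mean. The use of a minimum of two weights comes from those papers. So does the principle, due to Orabona, that removing mean-preserving noise should raise power, which improves on the random rounding of Schlag (2008). Here every cluster has its own unknown mean, the labels are dependent, and the omitted objects are pairs, which are only partially ordered. We supply hypergeometric weights and a correlation inequality for this setting.

Second, we improve on focal tests without a finite-sample loss. For two-valued scores, the randomized form of our test is at least as powerful as the focal test in every finite population with nonnegative cluster-level effects. Theorem 4.2 gives a test with this property for arbitrary bounded scores, together with conditions for a strict asymptotic gain. It covers the default statistic of LSZ when outcomes are bounded.

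Third, we determine the best possible power for independently sampled clusters of equal size. Under regularity conditions, Theorem 4.1 gives the local power envelope for each null, attains it, and bounds the power of focal tests based on any statistic. Theorem 4.3 characterizes the fixed alternatives that can be detected. Tests for a single mean that are both exact and efficient go back to Romano and Wolf (2000). For experiments, Sandoval et al. (2026) and Freidling (2026) give finite-sample inference on average effects by concentration inequalities, and Sudijono et al. (2026) do so with Fisher's test for binary outcomes in balanced designs. Those papers allow effects to cancel across the population, a case that we cover only asymptotically.

Section 2 states the design and hypotheses. Section 3 gives an example and the finite-sample test. Section 4 studies optimal power, and Section 5 treats average nulls. Proofs are in the appendices.

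## 2 Setup and Notation

We use the finite-population framework of LSZ. Cluster $j=1,\dots,K$ has unit set $\mathcal I_j$ of size $n_j$. Potential outcomes are fixed, except in the power calculations of Section 4.

### 2.1 Randomized saturation design

Saturation labels $A_1,\dots,A_K$ are completely randomized with fixed counts. Given the labels, $m_j(A_j)$ units of cluster $j$ are chosen uniformly for treatment, independently across clusters. Let $Z$ denote the full assignment.

Fix two labels $s\ne s'$ that leave at least one unit untreated in every cluster. Let $u\ge1$ and $v\ge1$ be the numbers of clusters that receive them, and put $M=u+v$. We call these clusters *contrasted*. Other labels may be present.

### 2.2 Potential outcomes

**Assumption 2.1** (Partial interference). Outcomes in cluster $j$ depend on $Z$ only through the label and treatments of cluster $j$.

**Assumption 2.2** (Homogeneous partial interference). A unit's outcome depends on $Z$ only through its own treatment and the number of treated units in its cluster.

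LSZ maintain Assumption 2.2, which implies Assumption 2.1. Under it, $Y_i(0,a)$ denotes the outcome of unit $i$ when it is untreated at label $a$.

### 2.3 Null hypotheses

**Individual restrictions.** The partially sharp and bounded nulls of LSZ are
$$H_{\rm PS}:\ Y_i(0,s)=Y_i(0,s')\ \text{ for all }i,\qquad H_{\rm B}:\ Y_i(0,s)-Y_i(0,s')\le\delta\ \text{ for all }i.$$
Set $\delta=0$ for $H_{\rm PS}$. An *adjusted outcome* is an observed outcome with $\delta$ subtracted if its cluster has label $s$.

**A cluster-level restriction.** A *summary* $X_j\in[0,1]$ is a prespecified function of the label, treatments and outcomes in cluster $j$. Define
$$\Delta_j=E[X_j\mid A_j=s]-E[X_j\mid A_j=s'],\qquad H_{\rm C}:\ \Delta_j\le0\ \text{ for all }j.$$
For outcomes in $[0,1]$, one may take the mean of all untreated outcomes. Then $H_{\rm C}$ says that no cluster has a positive average spillover. Individual effects may have either sign and may depend on which peers are treated.

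## 3 Tests for Two Saturation Levels without Focal Sampling

### 3.1 A motivating example

Consider twelve clusters of two units, with six assigned to $s=1/2$ and six to $s'=0$. At saturation zero, one unit in each cluster has outcome one and the other has outcome zero. At saturation $1/2$, every untreated unit has outcome one. Take $\delta=0$.

The focal test retains one unit per cluster, and its default form is Fisher's exact test. At level 5%, it rejects when at most two of the six focal outcomes at saturation zero equal one. Its power is $22/64\approx0.34$.

The means of all untreated outcomes are always $1$ at label $s$ and $1/2$ at label $s'$. For these summaries, formula (4) below gives
$$p=\frac{63}{63+(15/16)\,2446}\approx0.027.$$
Our test therefore rejects with probability one.

### 3.2 Averaged focal scores

Choose $1\le k_j\le\min\{n_j-m_j(s),n_j-m_j(s')\}$ and a symmetric *score* $f_j:\mathbb R^{k_j}\to[0,1]$. The focal procedure draws $k_j$ untreated units uniformly from each contrasted cluster, independently across clusters. Let $U$ be the resulting focal set, and let $\xi_j$ be $f_j$ evaluated at the adjusted focal outcomes of cluster $j$. Write $p^{\rm F}$ for the upper-tail permutation $p$-value of the difference between the means of $\xi_j$ at $s$ and $s'$. With bounded outcomes and $f_j$ a common rescaling of the focal mean, this is the default test of LSZ.

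For a symmetric function $f$ of $k$ variables and $r\ge k$, let $f^{(r)}$ be its average over all $k$-subsets of $r$ variables. The *averaged score* is
$$X_j=E[\xi_j\mid Z]=f_j^{(n_j-m_j(A_j))}(\text{adjusted untreated outcomes in cluster }j).$$
Under Assumption 2.2,
$$\Delta_j=f_j^{(n_j)}\big((Y_i(0,s)-\delta)_{i\in\mathcal I_j}\big)-f_j^{(n_j)}\big((Y_i(0,s'))_{i\in\mathcal I_j}\big).\tag{1}$$
Thus $H_{\rm PS}$ implies $\Delta_j=0$ for every score. Likewise, $H_{\rm B}$ implies $H_{\rm C}$ whenever each $f_j^{(n_j)}$ is nondecreasing, in particular when each $f_j$ is. The outcomes themselves may be unbounded.

### 3.3 Test statistics

For $x\in[0,1]^r$, let $B(x)$ be a sum of independent Bernoulli variables with means $x_1,\dots,x_r$. With binomial coefficients equal to zero outside their usual range, put
$$F_h(x)=\frac1{r+1}\,E\left[\binom{r+1}{B(x)-h}\Big/\binom r{B(x)}\right],\qquad h\in\mathbb Z.$$
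For $x\in[0,1]^{u-1}$ and $x'\in[0,1]^{v-1}$, define the positive numbers
$$G_+(x,x')=\sum_{h\ge0}F_h(x)F_h(x'),\qquad G_-(x,x')=\sum_{h<0}F_h(x)F_h(x').\tag{2}$$
For $x\in[0,1]^u$ and $x'\in[0,1]^v$, take $B=B(x)$ and $B'=B(x')$ independent and define
$$\Lambda(x,x')=E\left[\mathbf 1\{BB'=0\}\binom M{B+v-B'}\Big/\left\{\binom uB\binom v{B'}\right\}\right].\tag{3}$$
Each of these quantities can be computed in $O(M^2)$ arithmetic operations, without simulation.

### 3.4 The test

**Procedure 3.1** (Two-saturation test using all untreated units).

1. Let $x\in[0,1]^u$ list the values $X_j$ at label $s$, and let $x'\in[0,1]^v$ list the values $1-X_j$ at label $s'$. Sort both in decreasing order.
2. Writing $x_{-j}$ for $x$ without entry $j$, set
$$\kappa_{jl}=x_j+x'_l-1,\qquad G^\pm_{jl}=G_\pm(x_{-j},x'_{-l}),\qquad\Lambda_{jl}=\Lambda\big((x_{-j},0),(x'_{-l},0)\big).$$
3. Report
$$p=\frac{G^-_{11}}{G^-_{11}+(1-\Lambda_{11})_+\,G^+_{11}}.\tag{4}$$
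For a randomized test, reject instead with probability
$$\phi_\alpha=\alpha+\sum_{j=1}^u\sum_{l=1}^v\kappa_{jl}\min\{\alpha G^+_{jl},(1-\alpha)G^-_{jl}\}.\tag{5}$$

**Theorem 3.1** (Finite-sample validity and power). *Suppose Assumption 2.1 holds, and let $\alpha\in(0,1)$.*

*(a) Under $H_{\rm C}$, $\mathbb P\{p\le\alpha\}\le\alpha$. In particular, under Assumption 2.2, averaged scores give a valid $p$-value for $H_{\rm PS}$, and averaged nondecreasing scores give one for $H_{\rm B}$.*

*(b) We have $0\le\phi_\alpha\le1$ and $E\phi_\alpha=\alpha+\sum_jc_j\Delta_j$, where the $c_j>0$ depend on the population. Thus $\phi_\alpha$ has level $\alpha$ under $H_{\rm C}$, and it rejects with probability exactly $\alpha$ when every $\Delta_j=0$.*

*(c) If the summaries are averages of $\{0,1\}$-valued scores and every $\Delta_j\ge0$, then $E\phi_\alpha\ge\mathbb P\{p^{\rm F}\le\alpha\}$.*

By (1), the sign condition in (c) holds for nondecreasing scores whenever all individual spillovers are at least $\delta$.

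Let $\bar X_a$ and $S_a^2$ be the sample mean and variance of the summaries at label $a$, and put
$$T=\frac{\bar X_s-\bar X_{s'}}{(S_s^2/u+S_{s'}^2/v)^{1/2}}.$$

**Proposition 3.1** (Normal approximation). *For each $\varepsilon>0$, $p-\Phi(-T)\to0$ as $M\to\infty$, uniformly over data with $u,v\ge\varepsilon M$ and $S_s^2,S_{s'}^2\ge\varepsilon$.*

**Remark 3.1** (Scope). Our guarantee averages over the second stage, whereas that of LSZ holds conditionally on $U$. The comparison in Theorem 3.1(c) concerns $\phi_\alpha$. We do not claim that the nonrandomized $p$-value beats the focal test at every sample size.

## 4 Optimal Power

Fix either $H_{\rm PS}$ or $H_{\rm B}$. In this section, a *test* is a possibly randomized function of the assignment and the untreated outcomes in contrasted clusters. It is *valid* if it has level $\alpha$ in every finite population satisfying Assumption 2.2 and the null.

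A *focal test* uses only the labels, the set $U$ and the focal outcomes, and has level $\alpha$ conditionally on $U$ in every such population. This class contains every test covered by Theorem 3.1 of LSZ.

### 4.1 Sampling model

**Assumption 4.1** (Sampling of clusters). Assumption 2.2 holds. Every cluster has $n$ units, of which $k$ are untreated at $s$ and $k'$ at $s'$, with $n,k,k'$ fixed. The arrays of pairs $(Y_i(0,s)-\delta,Y_i(0,s'))_{i\in\mathcal I_j}$ are exchangeable within clusters and i.i.d. across clusters. As $K\to\infty$, $u/K$ and $v/K$ have positive limits.

Write $k_0=\min(k,k')$ and $\pi=\lim u/M$. The distribution of the data is determined by the laws $Q$ on $\mathbb R^k$ and $Q'$ on $\mathbb R^{k'}$ of a cluster's adjusted untreated outcomes at the two labels. Let $\mathcal N$ be the convex set of pairs $(Q,Q')$ generated by exchangeable arrays that satisfy the null almost surely. A valid test rejects with probability at most $\alpha$ on $\mathcal N$.

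### 4.2 Local alternatives

**Assumption 4.2** (Regular local alternatives). $P$ is an exchangeable law on $\mathbb R^n$ whose density with respect to some product probability $\nu^n$ is bounded above and away from zero. Its $r$-dimensional marginal is $P_r$. The alternative is $(Q_\theta,P_{k'})$ with $\theta=\eta/\sqrt M$ and $\eta>0$. Here $Q_0=P_k$, and $Q_\theta$ is differentiable in quadratic mean as $\theta\downarrow0$, with score function $\psi$.

The density condition covers independent units with any marginal law, binary outcomes for which every pattern has positive probability, and logistic errors with a bounded cluster effect. It excludes the Gaussian random-effects model.

Let $\mathcal F$ be the set of measurable symmetric $f:\mathbb R^{k_0}\to[0,1]$, restricted under $H_{\rm B}$ to those with $f^{(n)}$ nondecreasing. With moments taken under $P$ and $0/0=0$, put
$$e(f)=\frac{E[\psi f^{(k)}]}{\{\operatorname{Var}f^{(k)}/\pi+\operatorname{Var}f^{(k')}/(1-\pi)\}^{1/2}},\qquad e_{\rm F}(f)=\frac{E[\psi f^{(k)}]}{\{\operatorname{Var}f/(\pi(1-\pi))\}^{1/2}}.$$
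Let $e^*=\sup_{f\in\mathcal F}e(f)$. Let $e^*_{\rm F}$ be the supremum of $e_{\rm F}$ over $\mathcal F$, restricted under $H_{\rm B}$ to nondecreasing $f$. Write $z=\Phi^{-1}(1-\alpha)$.

**Theorem 4.1** (Local power envelope). *Suppose Assumptions 4.1 and 4.2 hold.*

*(a) Every sequence of valid tests has upper limiting power at most $\Phi(\eta e^*-z)$.*

*(b) For $f\in\mathcal F$ with $\operatorname{Var}f>0$, the test $\mathbf 1\{p\le\alpha\}$ based on its averaged score has limiting power $\Phi(\eta e(f)-z)$. Suppose also that $Q_\theta=P_k\Pi_\theta$ for known Markov kernels $\Pi_\theta$. Then one sequence of valid nonrandomized tests, depending on neither $P$ nor $\eta$, has limiting power $\Phi(\eta e^*-z)$ whenever $e^*>0$.*

*(c) Every sequence of focal tests has upper limiting power at most $\Phi(\eta e^*_{\rm F}-z)$. If $k\ne k'$ and $e^*>0$, then $e^*_{\rm F}<e^*$.*

For an additive spillover, $\Pi_\theta$ adds $\theta$ to every outcome. The envelope is then attained without knowledge of the outcome distribution.

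**Remark 4.1** (Cost of focal sampling). Suppose $P=\nu^n$ and $\psi(y)=\sum_i\psi_1(y_i)$, where $I=E\psi_1^2>0$ and, under $H_{\rm B}$, $\psi_1$ is nondecreasing. Only the additive part of $f$ contributes to $E[\psi f^{(k)}]$, and the remaining part adds variance. Truncations of $\psi_1$ therefore approach both suprema, giving
$$(e^*)^2=\frac{I}{1/(\pi k)+1/((1-\pi)k')},\qquad (e_{\rm F}^*)^2=I\pi(1-\pi)k_0.$$
For $k<k'$, the ratio is $1/(1-\pi+\pi k/k')$, which can be arbitrarily large. With equal arms at saturations $2/3$ and $0$, the best focal test needs asymptotically 50% more clusters.

The asymptotic gain from averaging can be obtained without losing power at any sample size.

**Theorem 4.2** (Uniform improvement of the focal difference in means). *Fix $\alpha\in(0,1)$ and scores $f_j$ with values in $[0,1]$. There is a randomized test $\phi^\dagger$ with the following properties.*

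*(a) In every finite population satisfying Assumption 2.1,*
$$E\phi^\dagger-\mathbb P\{p^{\rm F}\le\alpha\}=\sum_jc_j\Delta_j\quad\text{for some }c_j\ge0.$$
*Hence $\phi^\dagger$ is valid for $H_{\rm PS}$, and for $H_{\rm B}$ if the scores are nondecreasing. It is at least as powerful as the focal test whenever every $\Delta_j\ge0$.*

*(b) Suppose Assumptions 4.1 and 4.2 hold, $k\ne k'$, and $f_j=f\in\mathcal F$ with $e(f)>0$. Then*
$$\liminf E\phi^\dagger\ge\Phi(\eta e(f)-z)>\Phi(\eta e_{\rm F}(f)-z)=\lim\mathbb P\{p^{\rm F}\le\alpha\}.$$

For small $M$, this construction may leave the power unchanged.

### 4.3 Fixed alternatives

**Theorem 4.3** (Detectable alternatives). *Suppose Assumption 4.1 holds with $(Q,Q')$ fixed.*

*(a) One sequence of valid nonrandomized tests is consistent against every $(Q,Q')\notin\mathcal N$.*

*(b) For $H_{\rm B}$, if $2\le k_0<n$, there is a pair $(Q,Q')\notin\mathcal N$ with binary adjusted outcomes against which every focal test has power at most $\alpha$, for every $K$.*

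Part (a) cannot be extended to further alternatives, because no valid test has power above $\alpha$ on $\mathcal N$.

## 5 Asymptotic Validity under Weak Average Nulls

The same $p$-value remains asymptotically valid when effects cancel across clusters. Potential outcomes are again fixed.

**Theorem 5.1** (Average effects). *Suppose Assumption 2.1 holds, $u/K$ and $v/K$ have positive limits, and $\mathbb P\{\min(S_s^2,S_{s'}^2)\ge\varepsilon\}\to1$ for some $\varepsilon>0$. If $\sum_j\Delta_j\le0$, then $\limsup\mathbb P\{p\le\alpha\}\le\alpha$ for every $\alpha\in(0,1/2)$.*

This covers the weighted weak null of LSZ when the outcomes and their normalized weights $K\lambda_{jK}$ are uniformly bounded. Take $X_j$ to be a common increasing affine rescaling of $K\lambda_{jK}$ times the mean untreated outcome.

## Appendix A. Proofs for the Finite-Sample Test

### A.1 Three auxiliary lemmas

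**Lemma A.1** (Exchange identity). *Suppose Assumption 2.1 holds. For each pair of clusters, let $\gamma_{jl}=\gamma_{lj}$ be a bounded function of the data in all other clusters. Then*
$$E\sum_{j:A_j=s}\ \sum_{l:A_l=s'}(X_j-X_l)\gamma_{jl}=\frac{uv}{K(K-1)}\sum_{j<l}(\Delta_j+\Delta_l)\,E[\gamma_{jl}\mid A_j=s,A_l=s'].$$
*The data and summaries may include auxiliary draws made independently in each cluster.*

*Proof.* Given $A_j$ and $A_l$, the pair $(X_j,X_l)$ is independent of the other clusters. The law of the other clusters is the same under $(A_j,A_l)=(s,s')$ and $(s',s)$, and each event has probability $uv/\{K(K-1)\}$. The two conditional mean differences add to $\Delta_j+\Delta_l$. ∎

**Lemma A.2** (Telescoping sums). *In the notation of Procedure 3.1,*
$$\sum_{j,l}\kappa_{jl}G^+_{jl}\ge-1,\qquad\sum_{j,l}\kappa_{jl}G^-_{jl}=1-\Lambda(x,x').$$

*Proof.* For $x\in[0,1]^r$ and $B=B(x)$, conditioning on each Bernoulli summand in turn gives
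$$\begin{aligned}\sum_jx_jF_h(x_{-j})&=E\Big[\mathbf 1\{B>0\}\tbinom r{B-h-1}\big/\tbinom rB\Big],\\ \sum_j(1-x_j)F_h(x_{-j})&=E\Big[\mathbf 1\{B<r\}\tbinom r{B-h}\big/\tbinom rB\Big].\end{aligned}\tag{6}$$
Here we used $r\binom{r-1}{B-1}=B\binom rB$ and $r\binom{r-1}B=(r-B)\binom rB$.

Now take $B,B'$ as in (3), and put
$$t_h=\binom u{B-h}\binom v{B'-h}\Big/\left\{\binom uB\binom v{B'}\right\}.$$
Since $\kappa_{jl}=x_jx'_l-(1-x_j)(1-x'_l)$, equation (6) yields
$$\sum_{j,l}\kappa_{jl}F_h(x_{-j})F_h(x'_{-l})=E\big[\mathbf 1\{BB'>0\}t_{h+1}-\mathbf 1\{B<u,B'<v\}t_h\big].$$
For $h\ge0$, the first indicator can be dropped, because $t_{h+1}=0$ when $BB'=0$. The sum over these $h$ is therefore at least $-t_0=-1$. For $h<0$, the second indicator can be dropped in the same way. The sum over these $h$ is
$$1-E\Big[\mathbf 1\{BB'=0\}\sum_{h\le0}t_h\Big].\tag{7}$$
When $BB'=0$, the inner sum may be extended to all $h$. Vandermonde's identity then identifies the expectation with (3). ∎

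**Lemma A.3** (Monotonicity and correlation).

*(i) If $\tilde x$ is obtained by raising one coordinate of $x$, and $h<h'$, then $F_h(\tilde x)F_{h'}(x)\le F_h(x)F_{h'}(\tilde x)$.*

*(ii) The functions $G_-/G_+$, $\Lambda$ and $p$ are nonincreasing in every coordinate of $x$ and $x'$.*

*(iii) Let $c_{jl}$ be nonincreasing in $j$ and in $l$, and let $\bar c^\pm$ be its mean with weights $G^\pm_{jl}$. Then*
$$\sum_{j,l}\kappa_{jl}c_{jl}G^\pm_{jl}\ge\bar c^\pm\sum_{j,l}\kappa_{jl}G^\pm_{jl}.$$
*The inequality is reversed if $c_{jl}$ is nondecreasing in both indices.*

*Proof.* (i) Call a nonnegative kernel $\mathrm{TP}_2$ if all its $2\times2$ minors are nonnegative. By the Cauchy–Binet formula, compositions of such kernels are $\mathrm{TP}_2$ (Karlin, 1968). Log-concavity of binomial coefficients makes $(h,b)\mapsto\binom{r+1}{b-h}/\binom rb$ a $\mathrm{TP}_2$ kernel.

If the coordinate being raised equals $t$, then $\mathbb P\{B(x)=b\}=(1-t)q_b+tq_{b-1}$, where $q$ is the law of the other Bernoulli summands' sum. The sequence $q$ is log-concave with no internal zeros, so this kernel is $\mathrm{TP}_2$ in $(b,t)$. Composition proves (i).

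(ii) Multiply (i) by $F_h(x')F_{h'}(x')$ and sum over $h<0\le h'$. This proves the claim for $G_-/G_+$. The integrand in (7) is nonincreasing in $B$ and $B'$, which proves it for $\Lambda$. Raising a coordinate lowers no order statistic, so the claim for $p$ follows.

(iii) Fix a sign. Give $(h,j,l)$ probability proportional to $F_h(x_{-j})F_h(x'_{-l})$, with $h$ in the corresponding range of (2). The marginal of $(j,l)$ is proportional to $G^\pm_{jl}$.

Given $h$, the indices $j$ and $l$ are independent. Both $\kappa$ and $c$ are nonincreasing in each index. Applying Chebyshev's covariance inequality once in each index gives $\operatorname{Cov}(\kappa,c\mid h)\ge0$.

Increasing $j$ raises one entry of the multiset $x_{-j}$. By (i), the conditional laws of $j$ and $l$ therefore increase with $h$ in likelihood-ratio order. Hence $E[\kappa\mid h]$ and $E[c\mid h]$ are both nonincreasing and have nonnegative covariance. It follows that $\operatorname{Cov}(\kappa,c)\ge0$. For the reverse inequality, replace $c$ by $-c$. ∎

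### A.2 Proof of Theorem 3.1

(a) Put $r_{jl}=G^-_{jl}/G^+_{jl}$ and
$$c_{jl}=\min\left\{\alpha,\frac{(1-\alpha)r_{jl}}{(1-\Lambda_{jl})_+}\right\},\qquad C=\alpha+\sum_{j,l}\kappa_{jl}c_{jl}G^+_{jl},$$
where division by zero gives $+\infty$. The weight $c_{jl}G^+_{jl}$ is nonnegative and depends only on the summaries outside the pair. Lemma A.1 gives $EC\le\alpha$ under $H_{\rm C}$. It remains to show that $C\ge\mathbf 1\{p\le\alpha\}$.

By Lemma A.3(ii), $r_{jl}$, $\Lambda_{jl}$ and $c_{jl}$ are nonincreasing in both indices. Lemmas A.3(iii) and A.2 give $C\ge\alpha-\bar c^+\ge0$.

Suppose $p\le\alpha$. Then $\Lambda_{11}<1$ and $(1-\alpha)r_{11}/(1-\Lambda_{11})\le\alpha$. By monotonicity, the same holds for all $(j,l)$, so
$$C=\alpha+(1-\alpha)\sum_{j,l}\frac{\kappa_{jl}G^-_{jl}}{1-\Lambda_{jl}}.$$
The factors $1/(1-\Lambda_{jl})$ are nonincreasing in both indices. They are at least $1/(1-\Lambda(x,x'))$, because $\Lambda(x,x')\le\Lambda_{jl}<1$. By Lemmas A.3(iii) and A.2, the sum is at least one. Thus $C\ge1$.

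(b) Write the minimum in (5) as $G^+_{jl}\min\{\alpha,(1-\alpha)r_{jl}\}$. The second factor is nonincreasing and at most $\alpha$, so the preceding argument gives $\phi_\alpha\ge0$. Write it instead as $G^-_{jl}\min\{\alpha/r_{jl},1-\alpha\}$. The second factor is now nondecreasing and at most $1-\alpha$. The reversed inequality and $1-\Lambda\le1$ give $\phi_\alpha\le1$. The expectation formula is Lemma A.1.

(c) First evaluate (5) on binary summaries. Let $P_\ge$ and $P_>$ be the weak and strict upper tails of Fisher's hypergeometric distribution at the observed table, and put $q=P_\ge-P_>$. Here $B,B'$ are constants, and $qt_h$ is the hypergeometric probability of $B-h$ successes at label $s$.

Let $m(t)=\min\{\alpha(1-t),(1-\alpha)t\}=\min(\alpha,t)-\alpha t$. The pairs with $\kappa_{jl}=1$ share a common weight, and by (6) they contribute $m(P_\ge)/q$ in total. The pairs with $\kappa_{jl}=-1$ contribute $-m(P_>)/q$. Therefore
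$$\phi_\alpha=\frac{\min(\alpha,P_\ge)-\min(\alpha,P_>)}q.$$
This is the randomized Fisher test of Tocher (1950). In particular, $\phi_\alpha(\xi)\ge\mathbf 1\{p^{\rm F}\le\alpha\}$.

Given $Z$, the $\xi_j$ are independent with means $X_j$. The functions $G_\pm$ are affine in each coordinate, so their conditional expectations at the focal scores equal their values at the averaged scores. By Jensen's inequality, each weight $\min\{\alpha G_+,(1-\alpha)G_-\}$ at the averaged scores is at least its conditional expectation at the focal scores.

Apply Lemma A.1 to $X$ and to $\xi$, which have the same $\Delta_j\ge0$. This gives $E\phi_\alpha(X)\ge E\phi_\alpha(\xi)$. ∎

## Appendix B. Proof of Proposition 3.1

It suffices to consider sequences along which $u/M$, both means, both variances and $T$ converge, with $T$ allowed an infinite limit.

*Step 1: one arm.* Let $x\in[0,1]^r$, with $r\to\infty$, have mean $\bar x\to\mu$ and variance tending to $\sigma^2>0$. Then $0<\mu<1$. Put $V=\mu(1-\mu)$, $\lambda=\bar x/(1-\bar x)$, $B=B(x)$ and
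$$W_h=\lambda^{-h}E\left[\binom r{B-h}\Big/\binom rB\right].$$
We claim that
$$W_h\to\exp\{-t^2\sigma^2/(2V^2)\}\quad\text{if }h/\sqrt r\to t\in\mathbb R,\tag{8}$$
$$\sup_h e^{L|h|/\sqrt r}\,W_h=O(1)\quad\text{for every }L>0.\tag{9}$$
Replacing $x$ by $1-x$ exchanges $h$ and $-h$, so take $h\ge0$. Then $W_h=E\Xi$, where
$$\Xi=\prod_{i=0}^{h-1}\frac{(B-i)_+}{\lambda(r-B+i+1)}.$$
Let $R=B-r\bar x$ and $h=O(\sqrt r)$. On $|R|\le Vr/2$, Taylor expansion gives
$$\log\Xi=\frac{hR-h^2/2}{r\bar x(1-\bar x)}+O\left(\frac hr+\frac{h(R^2+h^2)}{r^2}\right).$$
In particular, $\log\Xi\le C(1+|R|/\sqrt r)$ on this event. Its complement contributes $o(1)$ to $E\Xi$, since it has probability at most $2e^{-V^2r/2}$ and $\Xi\le(r/\lambda)^h$. The variables $R/\sqrt r$ are uniformly sub-Gaussian and converge to $N(0,V-\sigma^2)$, possibly degenerate. Uniform integrability proves (8).

Let $a_h$ and $b_h$ be the two sums in (6). For $h\ge0$,
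$$a_h=\lambda^{h+1}W_{h+1},\qquad b_h=\lambda^hW_h-\mathbb P\{B=r\}\binom rh.$$
Sort $x$ in decreasing order. For $h<h'$, Lemma A.3(i) gives
$$a_{h'}b_h-a_hb_{h'}=\sum_{j<l}(x_j-x_l)\{F_{h'}(x_{-j})F_h(x_{-l})-F_h(x_{-j})F_{h'}(x_{-l})\}\le0.\tag{10}$$
Fix $t>0$ and set $H=\lceil t\sqrt r\rceil$. Since $\mathbb P\{B=r\}\le\bar x^r$, (8) implies $b_h=\lambda^hW_h\{1+O(e^{-cr})\}$ uniformly for $h\le H$, for some $c>0$. With $\varrho=a_H/(\lambda b_H)$, (10) yields
$$\varrho^H\le\prod_{h=0}^{H-1}\frac{a_h}{\lambda b_h}=W_H\{1+o(1)\},\qquad W_{h+1}\le\varrho W_h\quad(h\ge H).$$
Thus $\sqrt r\log\varrho\le-t\sigma^2/(2V^2)+o(1)$. Taking $t$ large proves (9).

*Step 2: a finite limit $T_0$.* The two arm means now have a common limit $\mu$. Apply Step 1 to $x_{-1}$ and $x'_{-1}$, using primes for the second arm. Pascal's identity gives
$$uv\,F_h(x_{-1})F_h(x'_{-1})=(\lambda\lambda')^h(W_h+\lambda W_{h+1})(W'_h+\lambda'W'_{h+1}).$$
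Put $d=(S_s^2/u+S_{s'}^2/v)^{1/2}/V$. Then $\log(\lambda\lambda')/d\to T_0$. When $hd\to t$, the right side converges by (8) to a positive constant times $e^{tT_0-t^2/2}$. By (9), it is bounded by $Ce^{-|hd|}$. Dominated convergence of the Riemann sums gives
$$G^-_{11}/(G^-_{11}+G^+_{11})\to\Phi(-T_0).$$

*Step 3: the correction vanishes.* Keep the setting of Step 2, and let $x,x'$ denote the padded vectors in $\Lambda_{11}$, with means $\bar x,\bar x'$. For $w>0$, the arithmetic–geometric mean inequality gives
$$\mathbb P\{B'=b\}w^b\le(1-\bar x'+w\bar x')^v.$$
Choose $w$ so that term $b$ is largest in the binomial expansion of the right side. Then
$$\mathbb P\{B'=b\}\le(v+1)\binom vb(\bar x')^b(1-\bar x')^{v-b}.$$
The event $B=0$ therefore contributes to (3) at most
$$(v+1)\prod_j(1-x_j)\sum_{b=0}^v\binom M{v-b}(\bar x')^b(1-\bar x')^{v-b}\le(v+1)\left(\frac{1-\bar x}{\bar x'}\right)^ue^{-\sum_j(x_j-\bar x)^2/2}.$$
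We used the binomial theorem and the bound $(\log t)''\le-1$ on $(0,1]$. The right side tends to zero, because $(1-\bar x)/\bar x'\to1$ and the variance is bounded below. The event $B'=0$ is symmetric. Hence $\Lambda_{11}\to0$ and $p\to\Phi(-T_0)$.

*Step 4: infinite limits.* If $T\to\infty$, fix $t>0$ and multiply the summaries at $s$ by a factor in $[\bar X_{s'}/\bar X_s,1]$ that makes $T=t$. This factor is bounded away from zero, so Steps 2 and 3 apply. By Lemma A.3(ii), $\limsup p\le\Phi(-t)$, and hence $p\to0$. If $T\to-\infty$, scale the summaries at $s'$ instead to obtain $p\to1$. ∎

## Appendix C. Proofs for Optimal Power

### C.1 Proof of Theorem 4.1

*Step 1: an upper bound.* Give pairs of symmetric mean-zero functions in $L^2(P_k)\times L^2(P_{k'})$ the norm
$$\|(g,g')\|^2=\pi Eg^2+(1-\pi)Eg'^2.$$
Let $\mathcal T$ be the convex cone generated by $(dQ/dP_k-1,\ dQ'/dP_{k'}-1)$, where $(Q,Q')$ ranges over elements of $\mathcal N$ with bounded densities.

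For $\tau\in\mathcal T$, the pair with densities $1+\theta\tau$ belongs to $\mathcal N$ for small $\theta$, by convexity. Local asymptotic normality (van der Vaart, 1998, Theorem 7.2) and the Neyman–Pearson lemma bound the limiting power of any test with level $\alpha$ on $\mathcal N$ by $\Phi(\eta\|(\psi,0)-\tau\|-z)$.

Let $\rho=(\rho_1,\rho_2)$ be the residual from projecting $(\psi,0)$ onto the closure of $\mathcal T$. Optimizing over $\tau$ gives the bound $\Phi(\eta\|\rho\|-z)$.

*Step 2: scores that approximate the residual.* Let $\mathcal F_0$ consist of the rational-valued members of $\mathcal F$ that are constant on the product cells of some finite partition of $\mathbb R$ into intervals with dyadic endpoints. This set is countable and does not depend on $P$. We show that $\sup_{\mathcal F_0}e\ge\|\rho\|$, and may assume $\rho\ne0$.

Put $g=\pi\rho_1$ and $g'=-(1-\pi)\rho_2$. The projection conditions give
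$$E[\psi g]=\|\rho\|^2=Eg^2/\pi+Eg'^2/(1-\pi),\qquad E_Qg\le E_{Q'}g',\tag{11}$$
the inequality holding for every null pair with bounded densities.

If $\{g^{(n)}>g'^{(n)}\}$ had positive probability, we could draw two equal outcome vectors from $P$ conditioned on this symmetric set, contradicting (11). Since both functions have mean zero, $g^{(n)}=g'^{(n)}$ almost everywhere.

Take increasingly fine finite dyadic partitions that generate the Borel sets, merging $\nu$-null intervals into neighbors. Let $g_r,g'_r$ be the averages of $g,g'$ over the product cells of partition $r$, under $\nu^k$ and $\nu^{k'}$. By martingale convergence and the density bounds, they converge to $g,g'$ in $L^2(P)$.

Under a product measure, cell averaging commutes with averaging over subsets. Hence $g_r^{(n)}=g_r'^{(n)}$ everywhere. Let $f_r$ be whichever of $g_r,g'_r$ has $k_0$ arguments. Symmetric step functions of the same number of variables coincide if they have equal means under every i.i.d. law, as one sees by comparing coefficients in the cell probabilities. Thus $(g_r,g'_r)=(f_r^{(k)},f_r^{(k')})$.

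Under $H_{\rm B}$, take two product cells of $\mathbb R^n$ that are ordered coordinatewise. The conditional laws of $\nu^n$ on these cells admit a coupling $y\le y'$. Applying a common uniform permutation gives a null pair with bounded densities. By (11), the value of $f_r^{(n)}$ on the lower cell is at most its value on the upper cell. So $f_r^{(n)}$ is nondecreasing.

Increasing affine transformations leave $e$ unchanged, so we may rescale $f_r$ into $[0,1]$. By (11), $e(f_r)\to\|\rho\|$. On each partition, the restrictions defining $\mathcal F$ describe a rational polytope, in which rational points are dense. This proves the claim, and with it (a).

*Step 3: a fixed score.* Expand
$$dQ_\theta-dQ_0=2\sqrt{dQ_0}\,(\sqrt{dQ_\theta}-\sqrt{dQ_0})+(\sqrt{dQ_\theta}-\sqrt{dQ_0})^2$$
and integrate $f^{(k)}-Ef^{(k)}$. Differentiability in quadratic mean and the Cauchy–Schwarz inequality give, uniformly over $\mathcal F$,
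$$E_{Q_\theta}f^{(k)}-Ef^{(k)}=\theta E[\psi f^{(k)}]+o(\theta)(\operatorname{Var}f^{(k)})^{1/2}+O(\theta^2).\tag{12}$$
If $\operatorname{Var}f>0$, then $f^{(k)}$ and $f^{(k')}$ have positive variances under the product measure, by the variance formula of Hoeffding (1948), and hence also under $P$. The central limit theorem and (12) give $T\Rightarrow N(\eta e(f),1)$. Proposition 3.1 proves the first statement of (b).

These tests are valid, so Step 1 implies $e(f)\le\|\rho\|$. Consequently $e^*=\|\rho\|=\sup_{\mathcal F_0}e$.

*Step 4: an estimated score.* We use a small pilot sample, as in Bickel (1982). By a diagonal argument, choose $\varepsilon_K\to0$ with $\varepsilon_K\ge1/\log K$ so slowly that Proposition 3.1 holds with $\varepsilon=\varepsilon_K$, uniformly over $M\ge\sqrt K$. This choice does not involve $P$.

Reserve the first $\lfloor\sqrt K\rfloor$ clusters. For each of the first $K$ elements of $\mathcal F_0$, compute the sample variances of its averaged score in the two pilot arms. Estimate $E[\psi f^{(k)}]$ by the pilot mean at label $s$ of $(\Pi_tf^{(k)}-f^{(k)})/t$, with $t=K^{-1/8}$, and replace $\pi$ by $u/M$.

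Among scores whose two estimated variances are at least $2\varepsilon_K$, let $\hat f$ maximize the resulting estimate of $e$. Apply Procedure 3.1 with $\hat f$ to the other clusters, setting $p=1$ if a step is undefined. Given the pilot assignment, those clusters follow a saturation design and $\hat f$ is fixed. Theorem 3.1 therefore gives validity.

The pilot's law under the alternative is within $o(1)$ in total variation of its law at $\theta=0$, since $\sqrt K\theta^2\to0$. Each pilot arm has size of order $\sqrt K$ with probability tending to one. Hoeffding's inequality and a union bound make all sampling errors $O_p(K^{-1/8}\sqrt{\log K})$.

By (12), the estimates of $e$ are thus uniformly consistent over eligible scores. Every fixed score in $\mathcal F_0$ with positive variance is eligible with probability tending to one. Hence $e(\hat f)\to e^*$ in probability.

With probability tending to one, both true variances and both main-sample variances exceed $\varepsilon_K\ge1/\log K$. The sample variances are consistent in ratio. Conditional on the pilot, Lyapunov's theorem and (12) give $T-\eta e(\hat f)\Rightarrow N(0,1)$. The choice of $\varepsilon_K$ completes (b).

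*Step 5: focal tests.* A uniform subset of a uniform subset is uniform, so the law of a cluster's focal set is the same at both labels. Given $U$, the labels on the contrasted clusters are therefore uniform, as in Lemma C.2 of LSZ. Under the alternative, the focal outcomes of cluster $j$ have the $k_j$-dimensional marginal of $Q_\theta$ or $P_{k'}$.

Consider the model with $n=k=k'=k_0$. Given any null array in that model, place its first $k_j$ pairs on the focal units of cluster $j$, independently across clusters, and set the other adjusted outcomes to zero. The resulting population satisfies the original null. Thus, for each $U$, a focal test defines a test with level $\alpha$ on the null set of this smaller model.

Steps 1 and 2 apply to the smaller model, whose score function is the conditional expectation of $\psi$ given $k_0$ coordinates. They give the bound $\Phi(\eta e^*_{\rm F}-z)$, uniformly in $U$.

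Finally, suppose $r=\max(k,k')>k_0$, and let $c_1\le dP/d\nu^n\le c_2$. Exchangeability and Hoeffding's (1948) inequality $\operatorname{Var}_\nu f^{(r)}\le(k_0/r)\operatorname{Var}_\nu f$ give
$$\operatorname{Var}f-\operatorname{Var}f^{(r)}=E(f-f^{(r)})^2\ge c_1\Big(1-\frac{k_0}r\Big)\operatorname{Var}_\nu f\ge\frac{c_1}{c_2}\Big(1-\frac{k_0}r\Big)\operatorname{Var}f.\tag{13}$$
Hence there is $c>0$ such that $e(f)\ge(1+c)e_{\rm F}(f)$ whenever $e_{\rm F}(f)>0$. This proves (c). ∎

### C.2 Proof of Theorem 4.2

We add nonnegatively weighted pairwise comparisons to $\bar\phi=\mathbb P\{p^{\rm F}\le\alpha\mid Z\}$. The weights come from the normal equation of Stein (1986).

*Step 1: the averaged focal test.* Let $\bar V_a$ be the mean of $\operatorname{Var}(\xi_j\mid Z)$ at label $a$. Define $w=(t,\sigma^2,\tau^2,\omega^2)$ by
$$t=\sqrt M(\bar X_s-\bar X_{s'}),\qquad\sigma^2=M\Big(\frac{S_s^2}u+\frac{S_{s'}^2}v\Big),$$
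$$\tau^2=M\Big(\frac{\bar V_s}u+\frac{\bar V_{s'}}v\Big),\qquad\omega^2=M\Big(\frac{S_s^2+\bar V_s}v+\frac{S_{s'}^2+\bar V_{s'}}u\Big).$$
Let $M\to\infty$ with $u/M\to\pi\in(0,1)$. Uniformly over data with $w$ in a compact subset of $\mathbb R\times(0,\infty)^3$,
$$\bar\phi=\beta(t)+o(1),\qquad\beta(t)=\Phi\{(t-z\omega)/\tau\}.\tag{14}$$
To see this, take any sequence along which $w$ converges in that set. Given $Z$, Lindeberg's theorem makes $\sqrt M$ times the focal difference in means asymptotically $N(t,\tau^2)$. Its permutation variance is $\omega^2+o_p(1)$. As the scores are bounded, its permutation law is asymptotically $N(0,\omega^2)$ by the combinatorial central limit theorem (Hoeffding, 1951). This gives (14).

*Step 2: the weights.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put
$$H_1=\int_{-\infty}^t\beta\varphi_\sigma,\qquad H_2=\int_t^\infty(1-\beta)\varphi_\sigma.$$
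Let $\chi_\varepsilon(a,b)$ be the convolution of $(1-\varepsilon)(\min(a,b)-2\varepsilon)_+$ with a smooth probability density supported on $[-\varepsilon,\varepsilon]^2$. It vanishes when $\min(a,b)\le\varepsilon$, and its partial derivatives lie in $[0,1-\varepsilon]$.

Let $\zeta_\varepsilon(\sigma^2,\tau^2,\omega^2)\in[0,1]$ be smooth, compactly supported in $(0,\infty)^3$, and equal to one on $[\varepsilon,1/\varepsilon]^3$. Define
$$\Gamma_\varepsilon(w)=\frac{\zeta_\varepsilon\,\chi_\varepsilon(H_1,H_2)}{\sigma^2\varphi_\sigma(t)},\qquad\phi^\varepsilon=\bar\phi+\frac{\sqrt M}{uv}\sum_{j:A_j=s}\ \sum_{l:A_l=s'}(X_j-X_l)\Gamma_\varepsilon(w_{-jl}).$$
Here $w_{-jl}$ uses the means and variances computed without clusters $j,l$, with the factors $M,u,v$ unchanged. Extended by zero, $\Gamma_\varepsilon$ is nonnegative, smooth and compactly supported.

*Step 3: $\phi^\varepsilon$ is a test for large $M$.* Removing $j,l$ changes $t$ by
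$$-\sqrt M\left\{\frac{X_j-\bar X_s}{u-1}-\frac{X_l-\bar X_{s'}}{v-1}\right\},$$
and changes the other coordinates by $O(1/M)$. For fixed $\varepsilon$, Taylor expansion gives, uniformly over the data,
$$\phi^\varepsilon-\bar\phi=t\Gamma_\varepsilon-\sigma^2\partial_t\Gamma_\varepsilon+o(1)=\zeta_\varepsilon\{(1-\beta)\partial_2\chi_\varepsilon-\beta\,\partial_1\chi_\varepsilon\}+o(1).$$
Fix a compact neighborhood of the support of $\Gamma_\varepsilon$ inside $\mathbb R\times(0,\infty)^3$. Outside it, $\phi^\varepsilon=\bar\phi$ for large $M$. Inside it, $\beta$ is bounded away from zero and one, and (14) gives
$$\varepsilon\beta-o(1)\le\phi^\varepsilon\le1-\varepsilon(1-\beta)+o(1).$$
Thus, for large $M$, $\phi^\varepsilon\in[0,1]$ for all possible data.

Let $\phi^\dagger=\phi^\varepsilon$ for the smallest $\varepsilon\in\{1/2,\dots,1/M\}$ with this property. If there is none, or if $\min(u,v)<3$, let $\phi^\dagger=\bar\phi$. Lemma A.1 gives the identity in (a).

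For validity, the focal test has level $\alpha$ under $H_{\rm PS}$ by Theorem 3.1 of LSZ. Its $p$-value is nonincreasing in the scores at label $s$, so it also has level $\alpha$ under $H_{\rm B}$ when the scores are nondecreasing. Equation (1) then completes (a).

*Step 4: power.* In (b), the selected $\varepsilon$ tends to zero. The coordinates $\sigma^2,\tau^2,\omega^2$ converge in probability, and we use the same letters for their limits. They satisfy $\omega^2=\sigma^2+\tau^2$ and $\sigma>0$, and $\tau>0$ by (13). Moreover, $t\Rightarrow N(\mu,\sigma^2)$ with $\mu=\eta E[\psi f^{(k)}]>0$.

By (14), the focal power converges to $E\beta(t)=\Phi(\mu/\omega-z)$. The functions $\Gamma_\varepsilon$ converge locally uniformly to $\Gamma_0=\min(H_1,H_2)/(\sigma^2\varphi_\sigma)$. Independence across clusters and Fatou's lemma give
$$\liminf E(\phi^\dagger-\bar\phi)\ge\mu E\Gamma_0=E[t\Gamma_0-\sigma^2\partial_t\Gamma_0],$$
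where the equality is Gaussian integration by parts.

Since $\int\beta\varphi_\sigma=\alpha$, the functions $H_1$ and $H_2$ cross at $t=z\sigma$. The last integrand therefore equals $\mathbf 1\{t>z\sigma\}-\beta(t)$ almost everywhere. It follows that $\liminf E\phi^\dagger\ge\Phi(\mu/\sigma-z)$. Finally, $\mu/\sigma=\eta e(f)>\eta e_{\rm F}(f)=\mu/\omega$. ∎

### C.3 Proof of Theorem 4.3

(a) The set $\mathcal N$ is weakly closed. Indeed, if null pairs converge, exchangeability makes the underlying arrays tight. Any limit array is exchangeable and satisfies the null, which is a closed condition.

By the Hahn–Banach theorem, each $(Q,Q')\notin\mathcal N$ admits bounded continuous functions $g,g'$ such that $E_Qg>E_{Q'}g'$, while the reverse weak inequality holds throughout $\mathcal N$. We may symmetrize these functions and rescale them jointly into $[0,1]$. The strict inequality defines an open set in a separable metrizable space. Hence countably many pairs $(g_r,g'_r)$ suffice to separate all alternatives from $\mathcal N$.

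Use $g_r$ as the summary at $s$ and $g'_r$ at $s'$. Uniformly permuting any one cluster of a null population generates an element of $\mathcal N$, so these summaries satisfy $H_{\rm C}$. Let $p_r$ be their $p$-value, and reject if $p_r\le2^{-r}\alpha$ for some $r\le K$. Theorem 3.1 and a union bound give validity.

Under an alternative, some $r$ has a limiting difference in means greater than $3\varepsilon$, for some $\varepsilon>0$. Replace a fraction $\varepsilon+o(1)$ of its summaries at $s$ by zero, and the same fraction at $s'$ by one. This cannot decrease $p_r$. With probability tending to one, the modified difference exceeds $\varepsilon$ and both modified variances exceed $\varepsilon^3/2$. Proposition 3.1 gives $p_r\to0$ in probability.

(b) At $s'$, let each cluster have exactly $k_0$ ones, placed uniformly, and zeros elsewhere. At $s$, let all its adjusted outcomes equal one with probability $q=1/\binom n{k_0}$, and let them all equal zero otherwise.

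A set of $k_0$ units has all outcomes equal to one with probability $q$ at either label. The two $k_0$-dimensional laws therefore admit an exchangeable coupling $y\le y'$. By the reduction in Step 5 of Appendix C.1, every focal test has power at most $\alpha$.

Suppose that a null array $(y,y')$ on $n$ units generated this pair $(Q,Q')$. Since $k'\ge2$, $Q'$ determines the mean and variance of $\sum_iy'_i$, so this sum equals $k_0$ almost surely. Since $k\ge2$, $Q$ forces all coordinates of $y$ to be equal. Thus $\sum_iy_i=n>k_0$ with probability $q>0$, contradicting $y\le y'$. ∎

## Appendix D. Proof of Theorem 5.1

Draw each cluster's summaries $X_j(s)$ and $X_j(s')$ independently in advance, and then assign the labels. This reproduces the law of the observed summaries. Put $d_j=X_j(s)-X_j(s')$, so that $Ed_j=\Delta_j$, and let $\bar d$ and $\bar\Delta$ denote averages over all $K$ clusters.

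By boundedness and independence, we may pass to a subsequence on which the finite-population variances of $X_j(s)$, $X_j(s')$ and $d_j$ converge in probability to constants $V_s,V_{s'},V_d$. We may also assume $K^{-1}\sum_j\operatorname{Var}d_j\to V_0$. Then $V_0\le V_d$, and
$$K(S_s^2/u+S_{s'}^2/v)\to V:=V_s\lim(K/u)+V_{s'}\lim(K/v)>0$$
in probability.

Conditional on the array, the combinatorial central limit theorem gives $\sqrt K(\bar X_s-\bar X_{s'}-\bar d)\Rightarrow N(0,V-V_d)$ in probability. Lindeberg's theorem gives $\sqrt K(\bar d-\bar\Delta)\Rightarrow N(0,V_0)$. If either limiting variance is zero, Chebyshev's inequality gives the same conclusion.

The conditional limit is nonrandom, so the two terms are asymptotically independent. Hence $\sqrt K(\bar X_s-\bar X_{s'}-\bar\Delta)$ is asymptotically centered normal with variance $V-V_d+V_0\le V$. Since $\bar\Delta\le0$ and $z>0$, Proposition 3.1 gives the stated bound along this subsequence. Every subsequence has a further subsequence of this kind, which proves the theorem. ∎
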